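# Without a Query Mask, One-Hot Encodings and GD++ Are Optimal for Linear Transformers on High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructions that make linear self-attention learn by gradient descent rely on a mask, which keeps query tokens out of the keys and values. We ask how much of this mask a Transformer can rebuild from learned absolute positional encodings. We answer exactly for attention-only linear Transformers on isotropic Gaussian regression. The numbers of examples $N$, queries $M$ and positional dimensions $r$ grow in proportion to the input dimension $d$. In this limit we compute the smallest loss over all depths, widths, heads, encodings and nonlinear readouts. A single-head network of dimension-independent depth comes arbitrarily close to it. It gives one-hot codes either to $r$ examples or to $r$ queries, and then runs the recurrent GD++ algorithm of von Oswald et al. (2023). With label noise, the Bayes loss is attainable if and only if $r\ge\min(N,M)-o(d)$. Without noise, the threshold is $\min(d,N,M)$. Finally, if $M/d\to\infty$ and $r=o(d)$, no depth improves asymptotically on one step of gradient descent.

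## 1 Introduction

A linear self-attention (LSA) layer can take a step of gradient descent (GD) on the examples in its context. Von Oswald et al. (2023) proved this, and found that deeper trained networks follow an accelerated variant, GD++, which also transforms the inputs. Their construction forms keys and values from the examples only. They regard this mask as a small departure from full self-attention, and note that it can be removed when the initial regression weights are zero.

For one layer their observation holds for any number of queries, because a token with label zero contributes no gradient. After that layer, however, the queries carry predictions, and the next layer treats them as data. One might expect a deep network to repair this once positional encodings tell it which tokens are queries.

In this paper we determine how far such a repair can go when many queries share a context. All results concern attention-only linear Transformers and isotropic Gaussian regression in high dimension. Our contributions are the following:

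- We construct an unmasked Transformer from one-hot encodings and recurrent GD++, and compute its limiting loss for every encoding dimension.
- We prove a matching lower bound over all weights and encodings. Depth and width may grow arbitrarily with $d$, and the readout may be any function.
- We find the encoding dimension at which the Bayes loss becomes attainable, and the rule that decides whether to encode examples or queries.
- We show that with sufficiently many queries and $o(d)$ positional dimensions, the original one-layer construction is asymptotically optimal among networks of every depth.

These results connect to the study of optimal in-context learners. For a single LSA layer, one preconditioned GD step is optimal and is found by training (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). With the mask, depth helps greatly: GD++ solves least squares in $O(\log\kappa+\log\log(1/\varepsilon))$ layers at condition number $\kappa$ (Vladymyrov et al., 2024). Gatmiry et al. (2024) prove that $\Omega(\log\kappa)$ layers are needed. Additional depth overcomes that bound, but it does not overcome ours. Lu et al. (2024) and Bordelon et al. (2025) derive high-dimensional losses for particular shallow and deep parameterizations.

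Two studies are closest to our question. Ding et al. (2024) show that a causal mask makes the stacked GD construction suboptimal. Li et al. (2025) leave zero-labelled tokens unmasked and show that deep linear attention benefits from them in Gaussian mixture classification. In our regression problem such tokens carry no information about the task, and we show that they act as label noise. We know of no earlier work that optimizes this loss over networks and positional encodings.

## 2 Positional encodings *can* recover part of the mask

A task consists of independent $w\sim\mathcal N(0,I_d/d)$, $x_j\sim\mathcal N(0,I_d)$ and $\zeta_j\sim\mathcal N(0,1)$, for $j\le n=N+M$. Its labels are $f_j=w\cdot x_j+\sigma\zeta_j$. The tokens are

$$e_j=(x_j,y_j,p_j),\qquad y_j=\begin{cases}f_j,&j\le N\quad\text{(examples)},\\0,&j>N\quad\text{(queries)}.\end{cases}$$

The encodings $p_j\in\mathbb R^r$ are arbitrary trainable vectors, shared across tasks.

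An *unmasked Transformer* embeds the tokens linearly in any width and applies any number of layers

$$e_j\leftarrow e_j+\sum_hP_hW_{h,V}\Big(\sum_{i=1}^{n}e_ie_i^T\Big)W_{h,K}^TW_{h,Q}\,e_j. \tag{1}$$

It reads a prediction $\hat y_j$ from each query token through any measurable function. Its loss is

$$\mathcal L=\frac1M\sum_{j>N}\mathbb E(\hat y_j-w\cdot x_j)^2,$$

so predicting zero has loss 1. Unless stated otherwise, $\sigma\ge0$ is fixed and

$$d\to\infty,\qquad N/d\to\nu\in(0,\infty),\qquad M/d\to\mu\in(0,\infty),\qquad r/d\to\rho\in[0,\infty). \tag{2}$$

### Unmasked queries act as label noise

Consider a pool of tokens with zero encodings, a fraction $v$ of which are queries. We will show that it is worth as much as a fully labelled pool of the same size whose noise variance is

$$s(v)=\frac{\sigma^2+v}{1-v}.$$

Write $\psi_R(v)=R/(s(v)+R)$, with $\psi_R(1)=0$.

A one-hot code takes a token out of the pool, and we call such a token *named*. Put $\bar m=\nu+\mu-\rho$. Naming $r$ examples or $r$ queries leads, respectively, to

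$$\Phi_{\rm ex}(R)=\rho\,\psi_R(0)+\bar m\,\psi_R\Big(\frac{\mu}{\bar m}\Big),\qquad \Phi_{\rm qu}(R)=\bar m\,\psi_R\Big(\frac{\mu-\rho}{\bar m}\Big).$$

Let $\rho_*=\min(\nu,\mu)$ if $\sigma>0$, and $\rho_*=\min(1,\nu,\mu)$ if $\sigma=0$. For $\rho<\rho_*$, each $\Phi$ is increasing, with $\Phi(0+)<1$ and $\Phi(1)>0$. Hence $1-R=\Phi(R)$ has a unique root in $(0,1)$, which we call $R_{\rm ex}$ or $R_{\rm qu}$.

Let $R_{\rm Bayes}$ be the limiting loss of the best predictor of any kind. It solves $1-R=\nu\psi_R(0)$ when $\sigma>0$, and equals $(1-\nu)_+$ when $\sigma=0$. Define

$$R^*=\begin{cases}\min(R_{\rm ex},R_{\rm qu}),&\rho<\rho_*,\\ R_{\rm Bayes},&\rho\ge\rho_*.\end{cases} \tag{3}$$

### One-hot encodings followed by GD++

**Proposition 1.** *In the limit (2), for every $\varepsilon>0$ there are unmasked Transformers with $\limsup\mathcal L\le R^*+\varepsilon$. They have one head per layer, width $d+1+r$, a linear readout, and depth independent of $d$. Every encoding is one-hot or zero, and all layers except the first and last are copies of one GD++ layer.*

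The proof is in Appendix A.3. The construction has three parts:

- **Reweighting.** A head that attends by position rescales the named tokens. Named examples are amplified, and named queries are shrunk until the last layer. Von Oswald et al. (2023, Appendix A.5) suggest a similar head for deleting tokens.
- **Ridge regression.** GD++ has a label step size $\eta$ and an input step size $\gamma$. Many small steps with $\gamma=\eta/2$ compute ridge regression. We match its penalty to the noise $s(v)$.
- **Readout.** Each unnamed query pulls the fit toward its own zero label. In high dimension, one scalar undoes this shrinkage.

## 3 No unmasked linear Transformer does better

The construction uses very simple encodings. A general encoding can spread each coordinate over examples and queries together, and a general network can depend nonlinearly on the labels. Neither freedom lowers the limiting loss.

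**Proposition 2.** *In the limit (2), every sequence of unmasked Transformers and $r$-dimensional encodings satisfies $\liminf\mathcal L\ge R^*$. The optimal loss therefore converges to $R^*$.*

The proof is in Appendix A.4. A token sees the others only through the Gram matrix $S=\sum_je_je_j^T$. This matrix exposes $r$ mixtures of tokens and leaves the rest known only up to rotation. We compare that observation with ordinary regression in which each mixture has its own noise level. Convexity of $\psi_R$ then shows that it is optimal to make all mixtures pure examples or all of them pure queries.

- **Flags and biases.** An indicator of the queries, or a learned embedding for a missing label, uses one positional dimension. Bias terms use one more. Neither changes $R^*$.
- **Added encodings.** Adding position vectors after the embedding is a special case of our model, with $r$ equal to their rank.
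- **More powerful layers.** The proof covers every predictor of the form $g_j(S,e_j)$. This includes layers that solve a least-squares problem over all tokens exactly, an improvement proposed by von Oswald et al. (2023).
- **Optimality of GD++.** For $r=o(d)$, Proposition 1 needs no encodings or reweighting. Recurrent GD++ with a scalar readout then comes arbitrarily close to the optimum.

## 4 How many positional dimensions replace the mask?

**Proposition 3.** *In the limit (2), the optimal loss tends to $R_{\rm Bayes}$ if and only if $\rho\ge\rho_*$. For $0<\rho<\rho_*$, naming examples is optimal if and only if*

$$\mu(\mu-\rho)\ \ge\ \nu(\nu-\rho)\,\frac{R^*+\sigma^2}{1+\sigma^2}.$$

*Otherwise, naming queries is optimal.*

With any positive noise, the network thus needs one dimension for almost every example or almost every query. For noiseless tasks with $N=M=d$, equation (3) gives the following losses.

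| $r/d$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Name examples (optimal) | 0.414 | 0.370 | 0.303 | 0.193 | 0 |
| Name queries | 0.414 | 0.396 | 0.366 | 0.309 | 0 |

Here one GD step has loss $1/2$, and two *masked* steps have loss $1/3$. An unmasked network of any depth needs $r\ge 2d/5-o(d)$ to match those two layers.

The best choice can also change abruptly. For $\sigma=0$, $\nu=1$ and $\mu=4/5$, it is optimal to spend all dimensions on examples up to $\rho=11/15$, and all of them on queries after that point.

As the number of queries grows further, the advantage of depth disappears.

**Proposition 4.** *Let $d\to\infty$ with $N/d\to\nu\in(0,\infty)$, $M/d\to\infty$ and $r=o(d)$. The optimal loss of unmasked Transformers converges to $(1+\sigma^2)/(1+\sigma^2+\nu)$. One LSA layer performing one GD step attains this limit.*

Both propositions are proved in Appendix A.5.

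## 5 Discussion

The query mask is unnecessary for one gradient step, but it supplies information that depth cannot recover in our setting. Without it, the constructions of von Oswald et al. (2023) remain the right ones. GD++ is optimal once named tokens are reweighted, and plain GD is optimal when queries dominate and encodings are small.

Our proofs use Gaussian inputs, whereas their experiments use uniform inputs and a single query. We do not treat $M=o(d)$. The lower bound also does not cover causal masks, rotary encodings, softmax, gates, or MLPs placed before an attention layer. Some such restriction is necessary, since multiplying each key by a one-bit flag reproduces the mask. Proposition 3 shows that this one token-wise multiplication replaces $\rho_*d$ positional dimensions.

## A Appendix

Throughout, $X\in\mathbb R^{n\times d}$ has the inputs as rows, and $f,y,\zeta\in\mathbb R^n$. Let $\Pi$ project onto the query coordinates, so that $y=(I-\Pi)f$. Put $m=n-r$ and $\omega=1+\sigma^2$.

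### A.1 Comparing the Gram matrix with noisy regression

Assume $\rho<\min(\nu,\mu)$, and take $d$ large.

**A basis adapted to the encodings.** Choose an $r$-dimensional subspace of $\mathbb R^n$ containing the columns of the $n\times r$ encoding matrix. Diagonalizing the form $\|\Pi u\|^2$ on it gives an orthonormal basis

$$u_i=\sqrt{1-v_i}\,a_i+\sqrt{v_i}\,b_i,\qquad v_i\in[0,1],\quad i\le r.$$

The $a_i$ are orthonormal and supported on examples, and the $b_i$ are orthonormal and supported on queries. A vector whose coefficient vanishes can be chosen freely subject to this, since $r\le\min(N,M)$.

Complete the $u_i$ to an orthonormal basis of $\mathbb R^n$ with

$$u_i'=\sqrt{v_i}\,a_i-\sqrt{1-v_i}\,b_i,$$

together with $N-r$ vectors supported on examples and $M-r$ vectors supported on queries.

Express $X,\zeta,f,y$ in this basis, keeping their names. Call the first $r$ coordinates *visible* and the other $m$ the *pool*. Let $z_i$ and $g_i$ be the coordinates of $f$ and $y$ along $u_i'$. For $i\le r$,

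$$y_i=(1-v_i)f_i+\sqrt{v_i(1-v_i)}\,z_i,\qquad g_i=\sqrt{v_i(1-v_i)}\,f_i+v_iz_i. \tag{4}$$

The matrix $S$ is a function of the visible rows of $(X,y)$ and the Gram matrix of its pool rows. We may therefore apply an independent Haar orthogonal matrix to the pool without changing $S$. Afterwards $(X,\zeta)$ is still standard Gaussian and independent of $w$.

**Removing one constraint.** The identity $y\cdot(f-y)=0$ makes the law of $(f,y)$ singular. Draw an independent $\theta$ uniformly from $[1,1+1/d]$, and put $y'=(y_{\rm vis},\theta y_{\rm pool})$. The identity becomes

$$\theta^{-2}\|y'_{\rm pool}\|^2-\theta^{-1}\,y'_{\rm pool}\cdot f_{\rm pool}+\|y'_{\rm vis}\|^2-y'_{\rm vis}\cdot f_{\rm vis}=0. \tag{5}$$

This is a quadratic equation for $\theta^{-1}$, with almost surely nonzero leading coefficient. Let $\mathbb P$ denote the law just described.

**The reference model.** Put $t=\sum_{i\le r}v_i$, and assign the value $v_j=v=(M-t)/m$ to every pool coordinate. As $0\le t\le r$, this value stays bounded away from 0 and 1. Under the reference law $\mathbb Q$, the variables $w,X,\zeta$ have their usual law, $f=Xw+\sigma\zeta$, and

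$$y_j'=(1-v_j)f_j+\sqrt{v_j(1-v_j)}\,z_j\qquad(j\le n),$$

with fresh independent $z_j\sim\mathcal N(0,\omega)$. Thus $y_j'/(1-v_j)$ observes $w\cdot x_j$ with noise variance $s(v_j)$. A row with $v_j=1$ is uninformative.

**Lemma 1.** *Uniformly over encodings and events $\mathcal A$ determined by $(w,X,\zeta,y')$,*

$$\mathbb P(\mathcal A)\le e^{o(d)}\,\mathbb Q(\mathcal A)+o(1).$$

Transferring exponentially rare events in this way is in the spirit of the planting argument of Achlioptas and Coja-Oghlan (2008).

*Proof.* Write $z=(z_1,\dots,z_r)$ and $\tau^2=\|w\|^2+\sigma^2$. Let $T$ be the $2\times2$ Gram matrix of $(f_{\rm pool},y'_{\rm pool})$. Both laws can be generated in four stages:

1. Draw $w$ and the visible rows of $(X,\zeta)$.
2. Draw $z$.
3. Draw $T$.
4. Draw $(f_{\rm pool},y'_{\rm pool})$ uniformly among pairs with Gram matrix $T$. Independently draw the standard Gaussian components of the pool rows of $(X,\zeta)$ orthogonal to $(w,\sigma)$.

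Stages 1 and 4 agree under the two laws, so we compare stages 2 and 3.

Under $\mathbb P$,

$$T_{11}=\|z\|^2+A+B,\qquad T_{12}=\theta(z\cdot g+A),\qquad T_{22}=\theta^2(\|g\|^2+A). \tag{6}$$

Here $A$ and $B$ are the squared norms of $f$ along the remaining example and query directions. Given stages 1 and 2, they are independent with laws $\tau^2\chi^2_{N-r}$ and $\tau^2\chi^2_{M-r}$.

Let $\mathcal T$ be the event that

$$d\|w\|^2,\quad\|z\|^2,\quad z\cdot g,\quad\|g\|^2,\quad A,\quad B$$

lie within $d^{2/3}$ of $d,\ \omega r,\ \omega t,\ \omega t,\ \omega(N-r),\ \omega(M-r)$, respectively. These are their means, and all variances are $O(d)$ uniformly in the $v_i$. Hence $\mathbb P(\mathcal T)\to1$.

*Stage 2.* The two laws are $\mathcal N(0,\tau^2I_r)$ and $\mathcal N(0,\omega I_r)$. On $\mathcal T$ their density ratio is $e^{O(d^{2/3})}$.

*Stage 3 under $\mathbb P$.* On $\mathcal T$, the conditional density of $(A,B,\theta)$ is $O(d)$. The map (6) is at most two-to-one, by (5). Its Jacobian has absolute value

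$$\theta^2\,\big|A+2\|g\|^2-z\cdot g\big|,$$

which exceeds 1 on $\mathcal T$. So the conditional law of $T$, restricted to $\mathcal T$, has density $O(d)$.

*Stage 3 under $\mathbb Q$.* Now $T$ is Wishart with $m$ degrees of freedom and scale

$$\Sigma=\begin{pmatrix}\tau^2&(1-v)\tau^2\\(1-v)\tau^2&(1-v)^2\tau^2+v(1-v)\omega\end{pmatrix}.$$

Note that $N-r+t=m(1-v)$. For values of $(w,T)$ arising on $\mathcal T$, both $\Sigma$ and $T/m$ therefore equal

$$\omega\begin{pmatrix}1&1-v\\1-v&1-v\end{pmatrix}+o(1),$$

which is uniformly positive definite. By Stirling's formula, the Wishart density at such a $T$ is

$$\exp\Big(-\frac m2\big[\operatorname{tr}H-2-\log\det H\big]+O(\log d)\Big),\qquad H=\Sigma^{-1}T/m=I+o(1).$$

This is $e^{-o(d)}$.

Multiplying the ratios gives $\mathbb P(\mathcal A\cap\mathcal T)\le e^{o(d)}\mathbb Q(\mathcal A)$. ∎

### A.2 The loss in the reference model

The following leave-one-out calculation is classical (Marchenko and Pastur, 1967; Tse and Hanly, 1999). We include it because our noise levels may be zero or infinite.

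Suppose $O(d)$ values $w\cdot x_j$ are observed with independent Gaussian noise of variances $s_j\in[0,\infty]$, fewer than $d$ of which vanish. Let $C$ be the posterior covariance of $w$, and let $C_j$ be the same covariance without observation $j$. Both depend only on $X$. Put $q_j=x_j^TC_jx_j$ and $\bar R=\mathbb E\operatorname{tr}C$.

**Lemma 2.** *We have*

$$d(1-\bar R)=\sum_j\mathbb E\frac{q_j}{s_j+q_j},\qquad \mathbb Eq_j\le\min(1,\bar R+1/d). \tag{7}$$

*Moreover, $\operatorname{tr}C-\bar R$ and $q_j-\bar R$ have second moments $O(1/d)$.*

*Proof.* For the identity, discard rows with $s_j=\infty$. Let $K=XX^T/d$ and $D=\operatorname{diag}(s_j)$. Then $K+D$ is almost surely invertible, and Gaussian conditioning gives

$$d(1-\operatorname{tr}C)=\operatorname{tr}K(K+D)^{-1}=\sum_j\big(1-s_j[(K+D)^{-1}]_{jj}\big).$$

By the Schur complement formula, the diagonal entry equals $1/(s_j+q_j)$.

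Next, $0\preceq C\preceq C_j\preceq I/d$, and $C_j-C$ has rank at most one. Hence $0\le\operatorname{tr}C_j-\operatorname{tr}C\le1/d$, and the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}C)=O(1/d)$. Given $C_j$, the variable $q_j$ has mean $\operatorname{tr}C_j$ and variance $2\operatorname{tr}C_j^2\le2/d$. The remaining claims follow. ∎

Applied to the $N$ examples with $s_j=\sigma^2>0$, the lemma gives the stated equation for $R_{\rm Bayes}$. For $\sigma=0$, the posterior covariance has trace exactly $(1-N/d)_+$.

We also need two Chernoff bounds. Let $G\in\mathbb R^d$ be Gaussian with covariance $C\preceq I/d$ and any mean. For $\lambda\ge0$,

$$\mathbb Ee^{-\lambda\|G\|^2}\le\det(I+2\lambda C)^{-1/2}\le e^{-\lambda\operatorname{tr}C+\lambda^2/d}.$$

Taking $\lambda=\varepsilon d/2$ gives

$$\Pr\big(\|G\|^2\le\operatorname{tr}C-\varepsilon\big)\le e^{-\varepsilon^2d/4}. \tag{8}$$

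If $G$ is centred and $\varepsilon\le1$, the corresponding upper-tail bound is $\Pr(\|G\|^2\ge\operatorname{tr}C+\varepsilon)\le e^{-\varepsilon^2d/8}$.

### A.3 Proposition 1

First assume $\rho<\rho_*$. Name either $r$ examples or $r$ queries, and let $R$ be the corresponding root $R_{\rm ex}$ or $R_{\rm qu}$. In Appendix A.1, this means that the visible $v_i$ are all 0 or all 1. The pool consists of the unnamed tokens. Write $s=s(v)$, which has a finite positive limit.

**Step 1: an estimator of $w$.** Let $(X_0,y_0)$ contain the named tokens, and define

$$F(u)=sd\|u\|^2+\sum_{j\in\rm pool}\Big(\frac{y_j}{1-v}-u\cdot x_j\Big)^2.$$

If queries are named, let $\hat w$ minimize $F$. If examples are named, let it minimize $F(u)+(s/\sigma^2)\|y_0-X_0u\|^2$. For $\sigma=0$, read the second term as the constraint $X_0u=y_0$.

This estimator is unchanged by rotations of the pool. Evaluated at $y'$, it is the posterior mean under $\mathbb Q$. Lemma 2 gives $\bar R\to R$, because every limit point of $\bar R$ solves $1-R=\Phi(R)$. The Chernoff bounds and Lemma 1 now show that $\|\hat w(y')-w\|^2\to R$ in $\mathbb P$-probability.

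The normal equations give

$$\hat w-w=C\Big(-dw+\frac1sX_{\rm pool}^T\xi+\frac1\sigma X_0^T\zeta_0\Big),\qquad \xi=\frac{y_{\rm pool}}{1-v}-X_{\rm pool}w.$$

The last term occurs only for named examples with $\sigma>0$. Since $CX_{\rm pool}^TX_{\rm pool}C\preceq sC$, we have $\|CX_{\rm pool}^T\|\le\sqrt{s/d}$. Likewise $\|CX_0^T\|\le\sigma/\sqrt d$ when that term occurs. Therefore

$$\|\hat w-w\|\le\|w\|+\frac{\|\xi\|}{\sqrt{sd}}+\frac{\|\zeta_0\|}{\sqrt d},$$

and every moment of the right side is bounded uniformly in $d$. The bound on $\|CX_{\rm pool}^T\|$ also shows that replacing $y'$ by $y$ changes $\hat w$ by $O(1/d)$ in probability. Hence

$$\mathbb E\|\hat w-w\|^2\to R.$$

**Step 2: predictions.** Return to the original token coordinates. A named query is independent of $(\hat w,w)$, so the prediction $x_j\cdot\hat w$ has limiting loss $R$.

For an unnamed query, let $\hat w_j$ be the estimator with term $j$ removed from $F$. It satisfies the same moment bounds, and $x_j$ is independent of $(w,\hat w_j,C_j)$. Because $y_j=0$, the Sherman–Morrison formula gives

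$$\hat w=\hat w_j-C_jx_j\,\frac{x_j\cdot\hat w_j}{s+q_j}.$$

Thus $\hat w-\hat w_j\to0$ in $L^2$, and

$$\Big(1+\frac Rs\Big)x_j\cdot\hat w-x_j\cdot w=x_j\cdot(\hat w_j-w)+\frac{R-q_j}{s+q_j}\,x_j\cdot\hat w_j.$$

The first term has second moment $\mathbb E\|\hat w_j-w\|^2\to R$. In the second, the fraction is bounded and tends to zero in probability, while $x_j\cdot\hat w_j$ has bounded fourth moment. So the prediction $(1+R/s)\,x_j\cdot\hat w$ also has limiting loss $R$. By symmetry, this convergence is uniform over the queries.

**Step 3: the network.** Let $W_K=W_Q$ project onto the encodings. The attention sum $\sum_ie_i(p_i\cdot p_j)$ equals $e_j$ for a named token and zero otherwise. One head can therefore apply

$$(x_j,y_j)\leftarrow\big(ax_j,\ a(1-v)y_j\big)$$

to the named tokens alone, for any $a>0$. Call the resulting data $(\tilde X,\tilde y)$.

Next let $W_K=W_Q$ project onto the inputs, and take $PW_V=\operatorname{diag}(-\gamma I_d,-\eta,0)$. This is the unmasked GD++ layer, which simultaneously updates

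$$X\leftarrow(I-\gamma XX^T)X,\qquad y\leftarrow(I-\eta XX^T)y.$$

Apply it $L$ times with $\eta=2\gamma=1/(sdL)$. Eigenvectors of $XX^T/(sd)$ are preserved. An eigenvalue $\lambda$ and the corresponding coordinate $c$ of $y$ evolve as

$$\lambda\leftarrow\lambda\Big(1-\frac\lambda{2L}\Big)^2,\qquad c\leftarrow\Big(1-\frac\lambda L\Big)c.$$

This is a consistent one-step scheme for $\dot\lambda=-\lambda^2$, $\dot c=-\lambda c$ on $[0,1]$. The solution has $c(1)=c(0)/(1+\lambda(0))$. As $L\to\infty$, the multiplier of $c(0)$ converges to this value uniformly for bounded $\lambda(0)\ge0$. The label column therefore approaches

$$\Big(I+\frac{\tilde X\tilde X^T}{sd}\Big)^{-1}\tilde y=\tilde y-(1-v)\tilde X\hat w^{(a)},$$

where $\hat w^{(a)}$ minimizes $F(u)+a^2\|y_0-X_0u\|^2$.

A last positional head multiplies the labels of named tokens by $1/(a(1+R/s))$. The readout multiplies every label by $-(1+R/s)/(1-v)$. As $L\to\infty$, this yields the predictions of Step 2 with $\hat w^{(a)}$ in place of $\hat w$.

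**Step 4: choosing $a$ and $L$ independently of $d$.** For $k\le l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt k+h$ of $\sqrt l$ with probability at least $1-2e^{-h^2/2}$ (Davidson and Szarek, 2001).

For a large constant $c_0$, let $\mathcal G$ be the event that $\|X\|,\|y\|\le c_0\sqrt d$ and $\|w\|\le2$. If $\sigma=0$ and examples are named, also require the least singular value of $X_0$ to be at least $\sqrt d/c_0$. In that case $\rho<1$, so $\mathbb P(\mathcal G)\to1$ in every case. On $\mathcal G$, the eigenvalues of the Hessian of $F$ lie between $2sd$ and $O(d)$. There are three cases.

- *Named examples, $\sigma>0$.* Taking $a^2=s/\sigma^2$ gives $\hat w^{(a)}=\hat w$.
- *Named queries.* Here $y_0=0$, and the added term changes the Hessian by $O(a^2d)$. Thus $\|\hat w^{(a)}-\hat w\|=O(a^2)$.
- *Named examples, $\sigma=0$.* Comparison with $u=w$ gives $a^2\|X_0(\hat w^{(a)}-w)\|^2\le F(w)=O(d)$. So $\hat w^{(a)}$ minimizes $F$ on a translate of $w+\ker X_0$ at distance $O(1/a)$. As $F$ has bounded condition number, $\|\hat w^{(a)}-\hat w\|=O(1/a)$.

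Choose $a$ and then $L$. On $\mathcal G$, the root-mean-square difference between the network's predictions and those of Step 2 becomes as small as desired, uniformly in large $d$.

For these fixed choices, the root-mean-square error of the network is bounded by a fixed polynomial in $\|X\|/\sqrt d$, $\|y\|/\sqrt d$ and $\|w\|$. Their moments are bounded, so the complement of $\mathcal G$ contributes $o(1)$ to the loss. Taking the better of the two namings proves the claim for $\rho<\rho_*$.

For $\rho\ge\rho_*$, use only $\lfloor\rho'd\rfloor$ dimensions, with $\rho'<\rho_*$. Fix $R\in(R_{\rm Bayes},1)$ and let $\rho'\uparrow\rho_*$. If $\rho_*$ equals $\nu$ or $\mu$, then $\Phi_{\rm ex}(R)$ or $\Phi_{\rm qu}(R)$, respectively, tends to $\nu\psi_R(0)>1-R$. Otherwise $\sigma=0$ and $\Phi_{\rm ex}(R)\ge\rho'\to1$. In each case one root eventually falls below $R$. ∎

### A.4 Proposition 2

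For $\rho\ge\rho_*$, the claim follows from the definition of the Bayes loss. Assume $\rho<\rho_*$.

**Step 1: reduction to estimating $w$.** Suppose the current tokens are $Ue_j$, where $U$ depends only on the initial Gram matrix $S$. Their Gram matrix is $USU^T$, so layer (1) preserves this form. By induction, $\hat y_j$ is a function of $(S,e_j)$. Vladymyrov et al. (2024) use the same induction for masked attention.

Let $S_j=S-e_je_j^T$. The input of query $j$ is independent of $(w,S_j)$, so

$$\mathbb E(\hat y_j-w\cdot x_j)^2\ge\mathbb E\big\|w-\mathbb E[w\mid S_j]\big\|^2. \tag{9}$$

The matrix $S_j$ comes from a prompt with $M-1$ queries, which has the same limit (2). It therefore suffices to bound the error of every estimator $\hat w(S)$, uniformly over encodings.

**Step 2: passing to the reference model.** Use the coordinates of Appendix A.1. Reveal $X$, $y'$ and the two numbers

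$$\ell=\big(y'_{\rm vis}\cdot f_{\rm vis},\ y'_{\rm pool}\cdot f_{\rm pool}\big).$$

By (5), they determine $\theta$, and hence $S$, up to two possibilities. Under $\mathbb P$, the estimator $\hat w(S)$ thus equals one of two measurable functions $\hat w^\pm(X,y',\ell)$. Set these functions to zero where (5) has no admissible root.

Under $\mathbb Q$, the pair $(w,f)$ is Gaussian given $(X,y')$, and $\ell$ is then linear in $f$. So $w$ remains Gaussian given $(X,y',\ell)$. Its covariance $C'$ satisfies $C'\preceq C\preceq I/d$ and $\operatorname{rank}(C-C')\le2$. Hence $\operatorname{tr}C'\ge\operatorname{tr}C-2/d$, and (8) gives

$$\mathbb Q\Big(\min_\pm\|\hat w^\pm-w\|^2\le\operatorname{tr}C-2/d-\varepsilon\Big)\le2e^{-\varepsilon^2d/4}.$$

By Lemma 1, this event has $\mathbb P$-probability $o(1)$. The matrix $X$ has the same law in both models, and $\operatorname{tr}C\le1$. Since $\varepsilon>0$ is arbitrary,

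$$\mathbb E\|\hat w(S)-w\|^2\ge\bar R-o(1). \tag{10}$$

**Step 3: optimizing the encodings.** Lemma 2 applies, because noise variances can vanish only when $\sigma=0$, and then at most $r<d$ of them do.

Fix $0<R<R^*$, and suppose that $\bar R+1/d\le R$ along a subsequence. The function $q\mapsto q/(s_j+q)$ is concave and nondecreasing, so (7) implies

$$d(1-R)\le\sum_{i\le r}\psi_R(v_i)+m\,\psi_R\Big(\frac{M-t}m\Big).$$

Since $R<1$, the function

$$\psi_R(v)=\frac{R(1-v)}{\sigma^2+R+(1-R)v}$$

is strictly convex on $[0,1]$. It vanishes at 1, so $\psi_R(v_i)\le(1-v_i)\psi_R(0)$. Therefore

$$d(1-R)\le(r-t)\,\psi_R(0)+m\,\psi_R\Big(\frac{M-t}m\Big).$$

The right side is convex in $t\in[0,r]$, and so is largest at $t=0$ or $t=r$. Dividing by $d$ and taking limits gives

$$1-R\le\max\{\Phi_{\rm ex}(R),\Phi_{\rm qu}(R)\}.$$

This is impossible, because $R$ lies below both roots. Hence $\liminf\bar R\ge R^*$ for every sequence of encodings, and (9) and (10) complete the proof. ∎

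### A.5 Propositions 3 and 4

**Proposition 3.** For $\rho\ge\rho_*$, Propositions 1 and 2 give the limit $R_{\rm Bayes}$. For $\rho<\rho_*$, both pool fractions lie strictly between 0 and 1. Strict convexity then gives $\Phi_{\rm ex}(R),\Phi_{\rm qu}(R)<\nu\psi_R(0)$ on $(0,1)$. Thus $R^*>0$ and $1-R^*<\nu\psi_{R^*}(0)$, which imply $R^*>R_{\rm Bayes}$.

To compare the two namings, put $\tilde R=(R+\sigma^2)/(1+\sigma^2)$. Bringing the terms to a common denominator gives

$$\Phi_{\rm ex}(R)-\Phi_{\rm qu}(R)=\frac{R}{R+\sigma^2}\cdot\frac{\rho(1-\tilde R)\big[\mu(\mu-\rho)-\nu(\nu-\rho)\tilde R\big]}{\big(\mu+(\nu-\rho)\tilde R\big)\big(\mu-\rho+\nu\tilde R\big)}.$$

We have $R_{\rm ex}\le R_{\rm qu}$ exactly when this difference is nonnegative at $R^*$. ∎

**Proposition 4.** Fix a finite $\mu'>0$. In the reduction (9), reveal query $j$ and enough other queries to leave only $\lfloor\mu'd\rfloor$. The revealed inputs are independent of $w$ and of the remaining prompt. Appendix A.4 therefore bounds the limiting loss below by the root of

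$$1-R=\frac{\nu R}{\sigma^2+R+(1-R)\mu'/(\nu+\mu')}.$$

As $\mu'\to\infty$, this root tends to $\omega/(\omega+\nu)$.

Conversely, one unmasked layer predicts with $\hat w=\eta\sum_{i\le N}y_ix_i$, because the query labels are zero. Gaussian moments give

$$\mathcal L=(1-\eta N)^2+\eta^2N(\omega d+1).$$

Its minimum over $\eta$ is $(\omega d+1)/(N+\omega d+1)$, which has the same limit. ∎

**The comparison in Section 4.** For $\sigma=0$ and $\nu=\mu=1$, naming examples is optimal, and $R^*$ solves

$$(1-\rho)R^2+(2-\rho)R=1-\rho.$$

It equals $1/3$ at $\rho=2/5$. Two masked GD steps, with step sizes $1/d$ and $1/(3d)$ on $\frac12\sum_{i\le N}(y_i-u\cdot x_i)^2$, leave the residual polynomial $(1-\lambda)(1-\lambda/3)$. Here $\lambda$ is an eigenvalue of the sample covariance of the examples. The Marchenko–Pastur moments $1,1,2,5,14$ show that the mean square of this polynomial tends to $1/3$.
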